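# Short proofs of two stability theorems for relative Pareto efficient sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of two theorems of Tuyen [7] under their original assumptions. The first, [7, Theorem 2.6], gives upper convergence of relative Pareto efficient sets when the feasible sets converge and the complements of the ordering cones satisfy an upper limit condition. The second, [7, Theorem 4.17], gives lower semicontinuity of the relative Pareto efficient point multifunction under the uniform relative containment property and relative lower and Hausdorff upper semicontinuity of the data. The auxiliary characterizations used in the original proofs are not needed. An example shows that the lower convergence asserted in [7, Theorem 3.3] is false, and a corrected statement is proved.

*2020 Mathematics Subject Classification.* 49K40, 90C29, 90C31.

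*Key words and phrases.* Relative Pareto efficiency, Kuratowski-Painlevé convergence, Containment property, Lower semicontinuity.

## 1. Introduction

Stability theory in vector optimization asks how efficient points respond to perturbations of the data. For sequences of feasible sets, this question was studied by Luc, Lucchetti and Malivert [5] and, in the convex case, by Lucchetti and Miglierina [6]. For sets depending on a parameter, Bednarczuk [1] derived lower semicontinuity of the efficient point multifunction from her *containment property*, and Chuong, Yao and Yen [2] worked with a local form of that property. Tuyen [7] carried results of both kinds over to *relative Pareto efficiency*, in which the relative interior of the ordering cone takes the place of its interior.

Two theorems underlie the extensions announced in [7]: Theorem 2.6 on upper convergence and Theorem 4.17 on lower semicontinuity. We prove both at full strength, directly from the definitions.

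The original proof of the first theorem uses an algebraic description of the relative interior [7, Lemma 2.5] and two successive passages to the limit. We need only the inclusion $\operatorname{int}C\subset\operatorname{ri}C$. The original proof of the second rests on a characterization of the relative containment property [7, Proposition 4.10], which decomposes each point far from the efficient set. It then controls the errors through nested neighborhoods. We instead fix one small vector $e\in\operatorname{ri}C$. Each of the two semicontinuity assumptions costs one step $e$ in the order, and containment supplies the step $2e$. The same argument gives [7, Theorem 4.18] and the density assertion of [7, Proposition 4.5].

Section 2 fixes the notation and treats upper convergence. Section 3 shows that the lower convergence statements [7, Theorems 3.3 and 3.6] fail and gives a replacement for the first of them. Section 4, which does not depend on the results of the other sections, treats lower semicontinuity.

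## 2. Upper convergence under perturbation of the set and the cone

Throughout, $Z$ is a real Banach space with closed unit ball $\mathbb B$, and $S^c:=Z\setminus S$. We put $d(S,T):=\inf\{\|s-t\|\mid s\in S,\ t\in T\}$, with $\inf\emptyset=+\infty$, and $d(z,T):=d(\{z\},T)$. Cones contain the origin. The *relative interior* $\operatorname{ri}C$ of a convex cone $C$ is its interior in its closed affine hull $\overline{\operatorname{aff}}(C)$. In particular, $\operatorname{int}C\subset\operatorname{ri}C$.

**Definition 2.1.** Let $A\subset Z$ and let $C$ be a convex cone with $\operatorname{ri}C\ne\emptyset$. The sets of *Pareto efficient* and *relative Pareto efficient* points of $A$ are
$$
\begin{aligned}
\operatorname{Min}(A\mid C)&:=\{z\in A\mid A\cap(z-C)=\{z\}\},\\
\operatorname{ReMin}(A\mid C)&:=\{z\in A\mid A\cap(z-\operatorname{ri}C)=\emptyset\}=A\setminus(A+\operatorname{ri}C).
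\end{aligned}
$$

If $0\notin\operatorname{ri}C$, the first set is contained in the second. When only one cone is involved, we omit it from the notation.

For a sequence $(A_n)$ of subsets of $Z$, the set $\operatorname{Lim\,inf}A_n$ consists of the limits of sequences $(a_n)$ with $a_n\in A_n$ for all large $n$. The set $\operatorname{Lim\,sup}A_n$ consists of the limits of sequences $(x_k)$ with $x_k\in A_{n_k}$ and $n_1<n_2<\cdots$. *Kuratowski-Painlevé convergence*, written $A_n\xrightarrow{K}A$, means that $\operatorname{Lim\,sup}A_n\subset A\subset\operatorname{Lim\,inf}A_n$.

**Theorem 2.2.** (see [7, Theorem 2.6]) *Let $C$ and $C_n$, $n\in\mathbb N$, be convex cones whose relative interiors are nonempty. Assume that*

(i) $A_n\xrightarrow{K}A$,

(ii) $\operatorname{Lim\,sup}C_n^c\subset(\operatorname{ri}C)^c$.

*Then*
$$\operatorname{Lim\,sup}\operatorname{ReMin}(A_n\mid C_n)\subset\operatorname{ReMin}(A\mid C).$$

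*Proof.* Let $x_k\in\operatorname{ReMin}(A_{n_k}\mid C_{n_k})$ and $x_k\to x$. By (i), $x\in A$. Given $a\in A$, use (i) to choose $a_n\in A_n$, for large $n$, with $a_n\to a$. The point $x_k-a_{n_k}$ lies outside $\operatorname{ri}C_{n_k}$, hence outside $\operatorname{int}C_{n_k}$. It is therefore within $1/k$ of some $v_k\in C_{n_k}^c$. Thus
$$x-a=\lim_{k\to\infty}v_k\in\operatorname{Lim\,sup}C_n^c\subset(\operatorname{ri}C)^c.$$
Since $a\in A$ was arbitrary, $x\in\operatorname{ReMin}(A\mid C)$. □

The next result follows by compactness, without repeating the argument about cones.

**Corollary 2.3.** (see [7, Theorem 2.10]) *Under the assumptions of Theorem 2.2, put $R_n:=\operatorname{ReMin}(A_n\mid C_n)$. If all bounded subsets of $\bigcup_nR_n$ are relatively compact, then every bounded set $B\subset Z$ satisfies*
$$\liminf_{n\to\infty}d(R_n,B)\ge d(\operatorname{ReMin}(A\mid C),B).$$

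*Proof.* We may assume that the left side, say $\ell$, is finite. Choose $x_k\in R_{n_k}$ with $d(x_k,B)\to\ell$. This sequence is bounded, so it has a cluster point $x$. Then $d(x,B)=\ell$, and $x\in\operatorname{ReMin}(A\mid C)$ by Theorem 2.2. □

*Remark* 2.4. (a) The use of the differences $x_k-a_{n_k}$ is taken from [7], which follows the approach of [5]. What we remove is the passage through [7, Lemma 2.5 and (2.3)–(2.6)]. As a result, convexity plays no role in the proof.

(b) Condition (ii) forces $\operatorname{int}C_n\ne\emptyset$ for all large $n$. Otherwise infinitely many of the sets $C_n^c$ would be dense, and their upper limit would be $Z$. Theorem 4.3 below has no such restriction.

## 3. Lower convergence: a counterexample and a correction

In this section all sets are ordered by one closed convex cone $C$ with $\operatorname{ri}C\ne\emptyset$ and $0\notin\operatorname{ri}C$. Consider the following assumptions:

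(H1) $A_n\xrightarrow{K}A$ and $A\ne\emptyset$;

(H2) $A_n\subset\operatorname{ReMin}A_n+(\operatorname{ri}C\cup\{0\})$ for all large $n$;

(H3) $\bigcup_n\operatorname{ReMin}A_n$ is relatively compact.

According to [7, Theorem 3.3], they imply $\emptyset\ne\operatorname{ReMin}A\subset\operatorname{Lim\,inf}\operatorname{ReMin}A_n$. The inclusion is false.

**Example 3.1.** Take $Z=\mathbb R^2$, $C=\mathbb R^2_+$ and
$$A_n=\{(0,0),(1,1/n)\},\qquad A=\{(0,0),(1,0)\}.$$
Since $(1,1/n)\in\operatorname{ri}C$, we have $\operatorname{ReMin}A_n=\{(0,0)\}$, and (H1)–(H3) hold. However, $(1,0)$ belongs to $\operatorname{ReMin}A$ and has distance $1$ from every $\operatorname{ReMin}A_n$.

This example also satisfies the assumptions of [7, Theorem 3.6] and violates its conclusion for $\rho=1$. The gap is in [7, (3.3)], where the number $\mu$ depends on $n$ but is held fixed in the limit. The inclusion does hold for the Pareto efficient points of $A$, by the usual domination argument (compare [5] and the proof of [7, Theorem 3.3]).

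**Proposition 3.2.** *For $C$ as above, assumptions* (H1)–(H3) *imply that $\operatorname{ReMin}A\ne\emptyset$ and*
$$\operatorname{Min}A\subset\operatorname{Lim\,inf}\operatorname{ReMin}A_n.$$

*Proof.* The set $K:=\operatorname{Lim\,sup}\operatorname{ReMin}A_n$ is closed, so by (H1) and (H3) it is a compact subset of $A$. Given $a\in A$, choose for large $n$ points $a_n\in A_n$ and $b_n\in\operatorname{ReMin}A_n$ with $a_n\to a$ and $a_n-b_n\in C$. The sequence $(b_n)$ is relatively compact, and its cluster points lie in $K\cap(a-C)$. If $a\in\operatorname{Min}A$, the only possible cluster point is $a$, so $b_n\to a$. This proves the inclusion.

We have also shown that $A\subset K+C$, so $K\neq\emptyset$. Separate $0$ from the open convex subset $\operatorname{ri}C$ of the subspace $\overline{\operatorname{aff}}(C)$, and extend the separating functional by the Hahn-Banach theorem. This gives $f\in Z^*$ that is positive on $\operatorname{ri}C$, hence nonnegative on $C=\operatorname{cl}(\operatorname{ri}C)$. A minimizer of $f$ on $K$ also minimizes $f$ on $A$, and therefore belongs to $\operatorname{ReMin}A$. □

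## 4. Lower semicontinuity under the relative containment property

Let $C$ be a convex cone with $\operatorname{ri}C\ne\emptyset$. It need not be closed or pointed. Put $L:=\overline{\operatorname{aff}}(C)$, a linear subspace of $Z$. The set $\operatorname{ri}C$ is open in $L$ and invariant under multiplication by positive scalars. Moreover,
$$C+\operatorname{ri}C\subset\operatorname{ri}C,\tag{4.1}$$
because the left side is open in $L$ and contained in $C+C=C$.

Let $P$ be a topological space, $p_0\in P$ and $F\colon P\rightrightarrows Z$. Write
$$\mathcal R(p):=\operatorname{ReMin}F(p),\qquad\mathcal F(p):=\operatorname{Min}F(p).$$
The phrase "for $p$ near $p_0$" means "for all $p$ in some neighborhood of $p_0$". A multifunction $\mathcal G$ is *lower semicontinuous* (lsc) at $p_0$ if each open set meeting $\mathcal G(p_0)$ also meets $\mathcal G(p)$ for $p$ near $p_0$.

**Definition 4.1.** (see [7, Definition 4.14]) At the point $p_0$, the multifunction $F$ is

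(i) *relatively lower semicontinuous* (r-lsc) if, for each $z\in F(p_0)$ and each neighborhood $N$ of $0$ in $L$, one has $F(p)\cap(z+N)\ne\emptyset$ for $p$ near $p_0$;

(ii) *relatively Hausdorff upper semicontinuous* (r-H-usc) if, for each neighborhood $N$ of $0$ in $L$, one has $F(p)\subset F(p_0)+N$ for $p$ near $p_0$.

**Definition 4.2.** (see [7, Definition 4.16]) A pair $(F,\mathcal G)$ of multifunctions has the *relative containment property* (RCP) *uniformly around* $p_0$ if, for each neighborhood $W$ of $0$ in $Z$, there is a neighborhood $V$ of $0$ in $Z$ such that, for $p$ near $p_0$,
$$[F(p)\setminus(\mathcal G(p)+W)]+(V\cap L)\subset\mathcal G(p)+C.\tag{4.2}$$

**Theorem 4.3.** *Let $C$ be a convex cone with $\operatorname{ri}C\ne\emptyset$, and let $F$ be r-lsc and r-H-usc at $p_0$. Suppose that $\mathcal G(p)\subset F(p)$ for all $p$ and that $(F,\mathcal G)$ has* (RCP) *uniformly around $p_0$. Then, for every $z\in\mathcal R(p_0)$ and $\varepsilon>0$,*
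$$d(z,\mathcal G(p))\le2\varepsilon\quad\text{for $p$ near $p_0$}.$$
*In particular, $\mathcal G$ is lsc at $p_0$ in each of the following cases:*

(a) $\mathcal G=\mathcal R$ (see [7, Theorem 4.17]);

(b) $\mathcal G=\mathcal F$ *and* $0\notin\operatorname{ri}C$ (see [7, Theorem 4.18]).

*Proof.* Take $V$ as in Definition 4.2 for $W=\varepsilon\mathbb B$, and choose $e\in\operatorname{ri}C$ so small that $-2e\in V$. Both $C-e$ and $W\cap(e-\operatorname{ri}C)$ are neighborhoods of $0$ in $L$. Hence, for $p$ near $p_0$, we have (4.2), the inclusion $F(p)\subset F(p_0)-e+C$, and a point $y\in F(p)$ with $y-z\in W\cap(e-\operatorname{ri}C)$.

If $y\notin\mathcal G(p)+W$, then (4.2) gives
$$y-2e\in\mathcal G(p)+C\subset F(p)+C\subset F(p_0)-e+C.$$
By (4.1), it follows that
$$z\in y-e+\operatorname{ri}C\subset F(p_0)+C+\operatorname{ri}C\subset F(p_0)+\operatorname{ri}C,$$
which is impossible for $z\in\mathcal R(p_0)$. So $y\in\mathcal G(p)+W$, and $d(z,\mathcal G(p))\le2\varepsilon$.

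In cases (a) and (b) we have $\mathcal G(p_0)\subset\mathcal R(p_0)$, so this estimate gives lower semicontinuity. □

**Corollary 4.4.** (compare [7, Proposition 4.5]) *Let $\operatorname{ri}C\neq\emptyset$ and $B\subset A\subset Z$. If the constant pair $(A,B)$ has* (RCP)*, then $\operatorname{ReMin}A\subset\operatorname{cl}B$.*

*Proof.* Apply Theorem 4.3 with $P$ a single point, $F\equiv A$ and $\mathcal G\equiv B$. □

*Remark* 4.5. (a) The plan of choosing $y\in F(p)$ close to $z$, and showing that it cannot be far from $\mathcal G(p)$, is that of [7], which extends Bednarczuk's theorem [1, Theorem 4]. A small vector of $-\operatorname{ri}C$ also appears in the proofs of [7, Propositions 4.5 and 4.10]. Bounding small errors by a multiple of an interior vector is a familiar device from nonlinear scalarization [3]; see the proof of [4, Theorem 3.3] for a recent instance.

(b) The simplification comes from choosing $e$ first and applying the semicontinuity assumptions to neighborhoods built from $e$ and the cone. Inclusion (4.2) is then needed for the single vector $-2e$. This removes [7, Proposition 4.10], including its family of inner approximations of $C$. It also removes the decompositions and nested neighborhoods of [7, (4.9)–(4.16)].

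(c) The proof works in any real topological vector space. For a symmetric neighborhood $W$ of $0$ in place of $\varepsilon\mathbb B$, it gives $z\in\mathcal G(p)+W+W$ for $p$ near $p_0$.

When $\operatorname{int}C=\emptyset$, the two neighborhoods used in the proof are neighborhoods in $L$ only. The last example shows that neither relative semicontinuity assumption can be replaced by its ordinary version, in which $N$ ranges over the neighborhoods of $0$ in $Z$.

**Example 4.6.** Take $Z=\mathbb R^2$, $C=\mathbb R_+\times\{0\}$, $P=[0,1]$, $p_0=0$ and $S=\{-1\}\times(0,1]$.

(a) Let $F(0)=S\cup\{(0,0)\}$ and $F(p)=F(0)\cup\{(-1,0)\}$ for $p>0$. Since $F(0)\subset F(p)\subset\operatorname{cl}F(0)$, the multifunction $F$ is r-lsc and Hausdorff upper semicontinuous at $0$.

(b) Let $F(0)=S\cup(\{0\}\times[0,1])$ and $F(p)=F(0)\setminus\{(0,0)\}$ for $p>0$. Since $F(p)\subset F(0)\subset\operatorname{cl}F(p)$, the multifunction $F$ is r-H-usc and lsc at $0$.

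In both cases $F(p)\setminus\mathcal R(p)\subset\mathcal R(p)+(1,0)$ for all $p$. Hence (4.2) holds with $\mathcal G=\mathcal R$, $V=\mathbb B$ and any $W$. Yet $(0,0)\in\mathcal R(0)$, while $\mathcal R(p)\subset\{-1\}\times[0,1]$ for $p>0$. Thus $\mathcal R$ is not lsc at $0$.
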